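# Rosenthal inequalities with optimal leading term for matrix-valued U-statistics of any order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Rosenthal inequality for the spectral norm of a degenerate matrix-valued U-statistic of arbitrary order. Its leading term is a deterministic variance parameter multiplied by an asymptotically optimal constant, and its remainder carries the optimal power of the logarithm. The logarithm involves only an effective dimension. For order 2, the result implies the inequality of Minsker and Wei up to an absolute constant, and it sharpens both the leading term and the dependence on the dimension. The main tool is a comparison of trace moments with moments of Hermite polynomials.

## 1. Introduction.

U-statistics go back to Hoeffding [10], and the monograph [6] gives an account of their theory. For real-valued degenerate kernels, Giné, Latała and Zinn [8] and Adamczak [1] proved moment inequalities of every order. Major [13, 14] obtained tail bounds with the sharp Gaussian exponent.

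Less is known about matrix-valued kernels and the spectral norm. Rosenthal inequalities for sums of independent matrices appear in [5, 12], and versions involving the effective rank appear in [11]. Minsker and Wei [15] treated degenerate U-statistics of order 2. Their bound contains the logarithm of the ambient dimension $d$, a large leading constant, and the norm of an auxiliary random $nd\times nd$ matrix that still has to be estimated. For higher orders, Bandeira, Lucca, Nizić-Nikolac and van Handel [3] proved a Rosenthal inequality for matrix chaos, that is, for product kernels. It involves $\log(d+n)$ and unspecified constants.

This paper treats general degenerate kernels of any order $m$. Theorem 3.1 states that, for $q\ge1$ and $0<\eta\le1$,

$$
\big(\mathbb E\|U_n\|^{2q}\big)^{1/2q}\le(1+\eta)\,\gamma\,\sigma+C_m\eta^{-m}\,r^{(m+1)/2}\big(\mathbb E M^{2q}\big)^{1/2q}.
$$

Here $\sigma$ is deterministic, $M$ measures the largest contribution of one observation, and $r=\max(q,\log(eD))$ for an effective dimension $D\le d$. The constant $\gamma$ is explicit, and for fixed $q$ it behaves like $(2\log D)^{m/2}$. Only moments of order $2q$ are assumed. We show that both parameters are necessary, that $\gamma$ is asymptotically optimal, and that the exponent $(m+1)/2$ cannot be lowered.

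Decoupling or symmetrizing $U_n$ would spoil the leading constant. Instead, we resample the observations from a larger sample. We then compare the resulting U-statistic with a polynomial in one Gaussian variable (Lemma 3.1).

## 2. Notation and background material.

Let $\mathbb H^d$ be the space of Hermitian $d\times d$ matrices. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For a random number or operator $Z$, put $\|Z\|_s=(\mathbb E\|Z\|^s)^{1/s}$. Throughout, $q\ge1$ is real and $p=2q$. Constants $C_m$ depend only on $m$ and may change from line to line. The letter $g$ denotes a standard Gaussian variable, and $\mathrm{He}_j$ is the monic Hermite polynomial of degree $j$.

Section 2.1 fixes the setting and Section 3 states the results. Section 4 compares them with earlier inequalities. The proofs are in Section 5.

### 2.1. Background on U-statistics.

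Let $X_1,\dots,X_n$ be independent random elements of a measurable space $\mathcal S$. They need not be identically distributed. Let $I_n^m$ be the set of $m$-tuples of distinct elements of $[n]=\{1,\dots,n\}$, and put

$$
U_n=\sum_{\mathbf i\in I_n^m}H_{\mathbf i}(X_{i_1},\dots,X_{i_m}),\qquad H_{\mathbf i}:\mathcal S^m\to\mathbb H^d .
$$

We make three standing assumptions:

- The family $(H_{\mathbf i})$ is *permutation-symmetric*: it is unchanged when indices and arguments are permuted simultaneously.
- It is *degenerate*: integrating $H_{\mathbf i}(X_{i_1},\dots,X_{i_m})$ in any one variable gives zero.
- Each summand has a finite $p$-th moment, and not all summands vanish almost surely.

It is convenient to absorb the indices into the arguments. Let $\mathcal X=[n]\times\mathcal S$, and call the first coordinate of a point its *label*. Put

$$
\xi_i=(i,X_i),\qquad \hat\mu=\sum_i\delta_{\xi_i},\qquad \mu=\mathbb E\hat\mu .
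$$

A *kernel* is a symmetric function on a power of $\mathcal X$ that vanishes whenever two labels coincide. The family $(H_{\mathbf i})$ defines a kernel $h$ on $\mathcal X^m$, and $U_n=\sum_{\mathbf i}h(\xi_{\mathbf i})$, where $\xi_{\mathbf i}=(\xi_{i_1},\dots,\xi_{i_m})$. We set $V=\sum_{\mathbf i}\mathbb E\,h(\xi_{\mathbf i})^2$.

Hoeffding's decomposition splits the square-integrable $\mathbb C^d$-valued functions of the sample into orthogonal subspaces $\mathcal L_0,\dots,\mathcal L_n$. The elements of $\mathcal L_j$ are the integrals $F=\int f\,d\hat\mu^{\otimes j}$ of degenerate $\mathbb C^d$-valued kernels $f$ of order $j$. They satisfy

$$
\|F\|_{L^2}^2=j!\,\|f\|_{L^2(\mu^{\otimes j})}^2. \tag{1}
$$

## 3. Main results.

We first recall the inequality to be improved. Let $m=2$, let the sample be i.i.d., and let $(X_j')$ be an independent copy of it. Let $\widetilde G$ be the block matrix with blocks $H_{i,j}(X_i,X_j')$ and zero diagonal. Put

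$$
M'=\max_i\Big\|\sum_{j\ne i}H_{i,j}^2(X_i,X_j')\Big\|^{1/2},\qquad r_d=\max(q,\log(ed)).
$$

Theorem 3.1 of [15] states that

$$
\|U_n\|_p\le\frac{128}{\sqrt e}\Big[r_d\|V\|^{1/2}+r_d\big\|\mathbb E_{X'}\widetilde G\widetilde G^*\big\|_q^{1/2}+16\,r_d^{3/2}\|M'\|_p\Big]. \tag{2}
$$

### 3.1. Parameters of a degenerate U-statistic.

Let $f:\mathcal X^l\to\mathbb H^d$, and let $\nu_1,\dots,\nu_l$ be finite measures on $\mathcal X$. For $R\subseteq[l]$, the *flattening* $f_R$ is the operator

$$
(f_R\varphi)(x_R)=\int f(x)\varphi(x_{R^c})\prod_{j\notin R}\nu_j(dx_j)
$$

from $L^2(\bigotimes_{j\notin R}\nu_j;\mathbb C^d)$ to $L^2(\bigotimes_{j\in R}\nu_j;\mathbb C^d)$. Define

$$
|f|_{\nu_1,\dots,\nu_l}=\max_{R\subseteq[l]}\|f_R\|,\qquad \|f\|_{\mathrm{HS}}^2=\int\|f\|_{\mathrm F}^2\,d\nu_1\cdots d\nu_l .
$$

If all the measures equal $\nu$, we write $|f|_\nu$ and $\|f\|_{\mathrm{HS}(\nu)}$. For $l=0$, $|f|=\|f\|$. For counting measures, these are the norms in the iterated Khintchine inequality [9, 3].

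Our bounds use the quantities

$$
\sigma=|h|_\mu,\qquad M=\max_i|h(\xi_i,\cdot)|_{\hat\mu},\qquad M_c=\max_{\mathbf i\in I_n^c}|h(\xi_{\mathbf i},\cdot)|_\mu\quad(1\le c\le m).
$$

For $m=1$, we have $\sigma^2=\|V\|$, and $M$ is the largest norm of a summand. For $m=2$, $\sigma$ is the larger of $\|V\|^{1/2}$ and the norm of the integral operator with kernel $h$, and

$$
M=\max_i\Big\|\sum_{j\ne i}H_{i,j}^2(X_i,X_j)\Big\|^{1/2}.
$$

Let $\tau=\|h\|_{\mathrm{HS}(\hat\mu)}=\big(\sum_{\mathbf i}\|h(\xi_{\mathbf i})\|_{\mathrm F}^2\big)^{1/2}$. Define

$$
D=\min\Big(d,\frac{\|\tau\|_p^2}{\sigma^2}\Big),\qquad r=\max(q,\log(eD)),\qquad \gamma=\min_{k\in\mathbb N,\ k\ge q}D^{1/2k}\|\mathrm{He}_m(g)\|_{2k}. \tag{3}
$$

Always $1\le D\le d$. For $q=1$, $D$ is at most the effective rank $\operatorname{tr}V/\|V\|$. The number $\gamma$ is of order $r^{m/2}$. For fixed $q$, it is $(1+o(1))(2\log D)^{m/2}$ as $D\to\infty$; see Section 5.3.

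### 3.2. Comparison with Hermite polynomials.

We begin with bounded kernels. For $v=(v_1,\dots,v_u)\in\mathcal X^u$ and $c\le\min(u,m)$, put

$$
h_v^{(c)}=\sum_{\mathbf j\in I_u^c}h(v_{j_1},\dots,v_{j_c},\cdot).
$$

**Lemma 3.1.** *Let $h$ be a bounded degenerate kernel and let $k\ge1$ be an integer. Suppose that $|h_v^{(c)}|_\mu\le\beta_c$ for $1\le c\le m$, for $c\le u\le mk$, and for almost every $v\in\mathcal X^u$ with distinct labels. Then, for every $s\ge\sigma$,*

$$
\mathbb E\operatorname{tr}U_n^{2k}\le\frac{\operatorname{tr}V}{s^2}\;\mathbb E\Big(s\,\mathrm{He}_m(g)+\sum_{c=1}^m\binom mc\beta_c\,\mathrm{He}_{m-c}(g)\Big)^{2k}. \tag{4}
$$

*Moreover,*

$$
\mathbb E\operatorname{tr}U_n^{2k}\le\operatorname{tr}V\,\Big(\sigma+C_m\sum_{c=1}^mk^{-c/2}\beta_c\Big)^{2k-2}\,\mathbb E\,\mathrm{He}_m(g)^{2k}. \tag{5}
$$

*Proof.* See Section 5.2.1.

**Remark 3.1 (Rademacher chaos).** If the $X_i$ are Rademacher variables, the proof gives (4) with every $\beta_c$ replaced by zero. Thus $\|U_n\|_p\le\gamma\sigma$ for matrix Rademacher chaos of any order. Compare Lemma 3.3 of [15], which concerns decoupled chaos of order 2.

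The lemma also gives a Bernstein inequality.

**Corollary 3.1.** *If $M_c\le b_c$ almost surely for $1\le c\le m$, then for all $t>0$,*

$$
\Pr\Big(\|U_n\|\ge(2t)^{m/2}\sigma+C_m\sum_{c=1}^mt^{(m+c)/2}b_c\Big)\le\sqrt2\,\frac{\operatorname{tr}V}{\sigma^2}\,e^{m-t}.
$$

*Proof.* See Section 5.2.2.

### 3.3. Moment inequalities for degenerate U-statistics of order $m$.

The main result requires no boundedness.

**Theorem 3.1.** *For all $m\ge1$, $q\ge1$ and $0<\eta\le1$,*

$$
\|U_n\|_{2q}\le(1+\eta)\,\gamma\,\sigma+C_m\eta^{-m}\,r^{(m+1)/2}\,\|M\|_{2q}. \tag{6}
$$

*Proof.* See Section 5.2.3.

None of the parameters can be much larger than the left-hand side.

**Lemma 3.2.** *We have $\ \sigma+\|M\|_p+\sum_{c=1}^m\|M_c\|_p\le C_m\|U_n\|_p$.*

*Proof.* See Section 5.2.4.

Each term in the maximum defining $M$ depends on the whole sample. Each term in the maximum defining $M_c$ depends on only $c$ observations, which makes $M_c$ easier to estimate.

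**Lemma 3.3.** *For $0<\eta\le1$,*

$$
\sqrt r\,\|M\|_p\le\eta\,\sigma+C_{m,\eta}\sum_{c=1}^mr^{c/2}\|M_c\|_p .
$$

*Proof.* See Section 5.2.5.

Apply (6) with $\eta/2$, and then Lemma 3.3 with a sufficiently small parameter. Since $r^{m/2}\le C_m\gamma$, we obtain the following form.

**Corollary 3.2.** *For $0<\eta\le1$,*

$$
\|U_n\|_p\le(1+\eta)\,\gamma\,\sigma+C_{m,\eta}\sum_{c=1}^mr^{(m+c)/2}\|M_c\|_p. \tag{7}
$$

**Example 1.** Suppose the $X_i$ have a common law $P$ and $H_{\mathbf i}=H$. Each flattening of $h$ is the tensor product of a flattening of $H$ and a matrix of zeros and ones. Hence $\sigma\le n^{m/2}|H|_P$. Bounding the maximum of $p$-th powers by their sum also gives $\|M_c\|_p\le n^{(m-c)/2+c/p}\|H\|_p$. Therefore

$$
n^{-m/2}\|U_n\|_p\le(1+\eta)\,\gamma\,|H|_P+C_{m,\eta}\|H\|_p\sum_{c=1}^mr^{(m+c)/2}\,n^{-c(1/2-1/p)} .
$$

The next lemma describes the sense in which the coefficients are optimal.

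**Lemma 3.4.** *Fix $m,d,q$, and compute $r$ and $\gamma$ with $D=d$. Suppose that one of the inequalities*

$$
\|U_n\|_p\le a_0\sigma+b\|M\|_p,\qquad\qquad \|U_n\|_p\le a_0\sigma+\sum_{c=1}^ma_c\|M_c\|_p,
$$

*with nonnegative coefficients, holds for all $n$, all samples and all kernels with $D=d$.*

*(i) Then $a_0\ge\gamma^*:=\big\|\max_{j\le d}|\mathrm{He}_m(g_j)|\big\|_p$, where the $g_j$ are independent copies of $g$. The ratio $\gamma^*/\gamma$ equals 1 if $d=1$ and $q$ is an integer. For fixed $m$, it tends to 1 whenever $r\to\infty$.*

*(ii) For every $A>0$ there are $\kappa,r_0>0$, depending only on $m$ and $A$, such that the following holds when $r\ge r_0$. In the first inequality, $a_0\le Ar^{m/2}$ forces $b\ge\kappa r^{(m+1)/2}$. In the second, if $1\le c\le m$ and $a_{c'}\le Ar^{(m+c')/2}$ for all $c'<c$, then $a_c\ge\kappa r^{(m+c)/2}$.*

*Proof.* See Section 5.3.

**Remark 3.2.** Rectangular kernels are covered by Hermitian dilation. We do not optimize $C_m$, and we do not determine whether $1+\eta$ can be replaced by 1 in (6).

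## 4. Comparison with earlier moment inequalities.

**The inequality of Minsker and Wei.** Let $m=2$. Let $A$ and $A_0$ be the flattenings $h_{\{1\}}$ with respect to $(\hat\mu,\mu)$ and $(\mu,\mu)$. Then $AA^*=\mathbb E_{X'}\widetilde G\widetilde G^*$ and $\mathbb EA^*A=A_0^*A_0$. By Jensen's inequality,

$$
\sigma^2\le\max\big(\|V\|,\ \|\mathbb E_{X'}\widetilde G\widetilde G^*\|_1\big).
$$

Next, the array $(h(\xi_i,\xi_j))$ is four times the average, over $J\subseteq[n]$, of its restrictions to $J\times J^c$. Each restriction has the law of the same restriction of $\widetilde G$. Hence $\|M\|_p\le4\|M'\|_p$. Since $r\le r_d$, (6) implies (2) up to an absolute constant.

There are three gains at order 2:

- The dimension $d$ is replaced by $D$, which can stay bounded as $d\to\infty$.
- The random matrix $\mathbb E_{X'}\widetilde G\widetilde G^*$ no longer appears.
- For fixed $q$ and large $D$, the leading coefficient falls from $(128/\sqrt e)\log(ed)\approx77.6\log(ed)$ to $(1+\eta)(2+o(1))\log D$. The constant 2 is optimal.

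The simplified bounds in Corollary 3.1 and Lemma 3.5 of [15] contain the quantity

$$
\Big(\sum_i\mathbb E\Big\|\sum_{j\neq i}\mathbb E_{X'}H_{i,j}^2(X_i,X_j')\Big\|\Big)^{1/2},
$$

which is absent from (7). To see the difference, let $n=2d$ and take Rademacher variables. Set $H_{i,j}(x,y)=xy\,e_le_l^*$ if $\{i,j\}=\{2l-1,2l\}$, and zero otherwise, where $(e_l)$ is the standard basis. The displayed quantity equals $\sqrt n$, whereas (7) is $O(\log^2n)$ for $q=1$.

**Matrix chaos.** Let $H_{\mathbf i}(x)=A_{\mathbf i}x_1\cdots x_m$, and let the $X_i$ be real, i.i.d., centered and of variance one. Then $\sigma$ is the flattening norm of the array $(A_{\mathbf i})$. Let $\rho$ be the largest flattening norm of a slice obtained by fixing one index. Theorem 2.6 of [3], combined with decoupling, gives

$$
\mathbb E\|U_n\|\le C_m\Big(\sigma\log^{m/2}(d+n)+\alpha^m\rho\,\log^{(m+1)/2}(d+n)\Big),\qquad\alpha=\|X_1\|_{\log(d+n)} .
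$$

In this setting $M\le\rho\max_i|X_i|^m$, so $\|M\|_2\le(e\alpha)^m\rho$ when $\log(d+n)\ge2m$. In that range, (6) gives the same bound with $\log(eD)$ in place of $\log(d+n)$ and with the optimal leading constant.

**Other bounds.** For $d=1$, (7) is an inequality of the type proved in [8], with the leading constant identified. Adamczak's inequalities [1] refine the dependence on $q$ by means of weak variances. The strong inequalities of [3], and those of [2] for Gaussian series, remove logarithms when further parameters are small. These refinements use information that $\sigma$ and $M$ do not contain, and our results do not imply them.

## 5. Proofs.

### 5.1. Tools from probability theory and linear algebra.

**Lemma 5.1.** *Let $f:\mathcal X^l\to\mathbb H^d$ be square integrable.*

*(a) $|f|\le\|f\|_{\mathrm{HS}}\le\sqrt d\,|f|$.*

*(b) As a function of one measure $\nu_j$, the quantity $|f|^2$ is nondecreasing and homogeneous of degree one. If $\nu_j$ is random and the other measures are fixed, its value at $\mathbb E\nu_j$ is at most $\mathbb E|f|^2$.*

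*(c) Integrating the $j$-th argument against a real $\varphi\in L^2(\nu_j)$ gives a function of flattening norm at most $\|\varphi\|_{L^2}|f|$. Applying a real orthogonal projection in one argument increases neither $|f|$ nor $\|f\|_{\mathrm{HS}}$.*

*Proof.* Every flattening has Hilbert–Schmidt norm $\|f\|_{\mathrm{HS}}$, and $f_{[l]}$ has rank at most $d$. This gives (a).

Since $f_R^*=f_{R^c}$, it suffices in (b) to consider $R\ni j$. Then $f_R^*f_R$ is the $\nu_j$-integral of positive operators that do not depend on $\nu_j$. This gives (b).

In (c), the flattenings of the new function are flattenings of $f$ composed with the map $\psi\mapsto\varphi\otimes\psi$, or with a projection. ∎

The argument for (b) also shows that repeated atoms of a measure may be treated as distinct points. Part (a) is the trace observation by which [15] avoids a factor $\log n$ at order 2.

We use three classical facts about Hermite polynomials. Put $\psi_j=\mathrm{He}_j(g)/\sqrt{j!}$. First,

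$$
\mathbb E\big[\psi_l\,\mathrm{He}_s(g)\,\psi_j\big]=\frac{s!}{a!\,b!}\,\frac{\sqrt{j!\,l!}}{u!} \tag{8}
$$

if $s=a+b$, $l=a+u$ and $j=b+u$ for nonnegative integers $a,b,u$. Otherwise the expectation is zero. The other two facts hold for $0\le s\le m$ and integers $k\ge1$:

$$
C_m^{-1}k^{s/2}\le\|\mathrm{He}_s(g)\|_{2k}\le C_mk^{s/2},\qquad \mathbb E\,\mathrm{He}_m(g)^{2k}\le(2mk-1)!!\le\sqrt2\,(2mk/e)^{mk}. \tag{9}
$$

Taking $k=\lceil r\rceil$ in (3) gives $\gamma\le C_mr^{m/2}$. Consequently, every minimizing $k$ satisfies $k\le C_mr$. The bounds $k\ge q$ and $D^{1/2k}\ge C_m^{-1}(k^{-1}\log D)^{m/2}$ give $\gamma\ge C_m^{-1}r^{m/2}$.

**Lemma 5.2** (noncommutative Khintchine inequality; see [4]). *For self-adjoint trace-class operators $T_i$, independent Rademacher variables $\varepsilon_i$ and an integer $k\ge1$,*

$$
\mathbb E\operatorname{tr}\Big(\sum_i\varepsilon_iT_i\Big)^{2k}\le(2k)^k\operatorname{tr}\Big(\sum_iT_i^2\Big)^k .
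$$

Let $(\xi_i^{(l)})_{i\le n}$, $l\in[L]$, be independent copies of the sample, the first being the sample itself. Put $\hat\mu_L=\sum_{i,l}\delta_{\xi_i^{(l)}}$.

**Lemma 5.3.** *We have*

$$
\big\||h|_{\hat\mu_L}\big\|_p\le L^m\big\||h|_{\hat\mu}\big\|_p,\qquad
\Big\|\max_{i,l}|h(\xi_i^{(l)},\cdot)|_{\hat\mu_L}\Big\|_p\le L^m\|M\|_p,
$$

*and $\big\|\,\|h\|_{\mathrm{HS}(\hat\mu_L)}\big\|_p\le L^{m/2}\|\tau\|_p$.*

*Proof.* Let $B$ be the array of values of $h$ at the $nL$ points. For $\ell$ uniform on $[L]^n$, let $B^\ell$ keep only the entries whose arguments are all of the form $\xi_i^{(\ell_i)}$. A nonzero entry has $m$ distinct labels, so

$$
B=L^m\,\mathbb E_\ell B^\ell,\qquad\|B\|_{\mathrm{HS}}^2=L^m\,\mathbb E_\ell\|B^\ell\|_{\mathrm{HS}}^2 .
$$

For fixed $\ell$, the array $B^\ell$ is a copy of $(h(\xi_{\mathbf i}))$ padded with zeros. The first two quantities are norms of $B$, so their bounds follow from Minkowski's inequality in $L^p$. The third bound follows from Minkowski's inequality in $L^q$. ∎

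### 5.2. Proofs of results in Section 3.

#### 5.2.1. Proof of Lemma 3.1.

We regard $U_n$ as a multiplication operator and estimate its blocks in Hoeffding's decomposition. This is the classical Fock space point of view, which was applied to Gaussian matrix series in [2]. For scalar U-statistics, comparison with Gaussian moments was used in [13, 14].

Let $F\in\mathcal L_j$ and $F'\in\mathcal L_l$ have kernels $f$ and $f'$. Then

$$
\mathbb E\langle F',U_nF\rangle=l!\,m!\,j!\sum_{|S_1|=l,\ |S_2|=m,\ |S_3|=j}\mathbb E\big\langle f'(\xi_{S_1}),h(\xi_{S_2})f(\xi_{S_3})\big\rangle ,
$$

where $S_1,S_2,S_3$ are subsets of $[n]$. By degeneracy, a term vanishes if some label belongs to exactly one of the three sets. For the remaining terms, let $a,b,c,w$ be the sizes of

$$
(S_1\cap S_2)\setminus S_3,\quad(S_2\cap S_3)\setminus S_1,\quad S_1\cap S_2\cap S_3,\quad(S_1\cap S_3)\setminus S_2 .
$$

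With $u=c+w$, we have $a+b=m-c$, $a+u=l$ and $b+u=j$. In particular, $|l-j|\le m$, and $c$ determines $a,b,u$. The terms with given sizes add up to

$$
\frac{l!\,m!\,j!}{a!\,b!\,c!\,w!}\int\big\langle f'(x,v),\,h(v_1,\dots,v_c,x,y)f(y,v)\big\rangle\,\mu^{\otimes a}(dx)\,\mu^{\otimes b}(dy)\,\mu^{\otimes u}(dv). \tag{10}
$$

No restriction on labels is needed in (10). Any two integration variables occur together in one of the three kernels, so the integrand vanishes when their labels coincide.

Both $f$ and $f'$ are symmetric in $v$. We may therefore replace $h(v_1,\dots,v_c,\cdot)$ by its symmetrization $(w!/u!)\,h_v^{(c)}$. Suppose $j,l\le mk$, and put $\beta_0=s$. For fixed $v$, bound the integral over $(x,y)$ by the flattening norm. Then apply the Cauchy–Schwarz inequality in $v$, and use (1). The absolute value of (10) is at most

$$
\binom mc\beta_c\,\frac{(m-c)!}{a!\,b!}\,\frac{\sqrt{j!\,l!}}{u!}\,\|F\|_{L^2}\|F'\|_{L^2}.
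$$

Let $\Pi_j$ be the projection onto $\mathcal L_j$, and let $Q=\sum_{c=0}^m\binom mc\beta_c\mathrm{He}_{m-c}(g)$. By (8),

$$
\|\Pi_lU_n\Pi_j\|\le Q_{lj}:=\mathbb E[\psi_lQ\psi_j]\qquad(j,l\le mk). \tag{11}
$$

The matrix $(Q_{lj})_{l,j\ge0}$ represents multiplication by $Q$. It is banded, and all its entries are nonnegative.

For a fixed $z\in\mathbb C^d$ we have $U_nz\in\mathcal L_m$. Insert $\sum_j\Pi_j$ between consecutive factors in

$$
\mathbb E\langle z,U_n^{2k}z\rangle=\mathbb E\langle U_nz,U_n^{2k-2}U_nz\rangle .
$$

A contributing path of levels starts and ends at $m$ and has $2k-2$ steps of size at most $m$. Hence it never exceeds $mk$. By (11),

$$
\mathbb E\langle z,U_n^{2k}z\rangle\le\|U_nz\|_{L^2}^2\,\mathbb E[\psi_mQ^{2k-2}\psi_m].
$$

The sum of $\|U_nz\|_{L^2}^2$ over an orthonormal basis is $m!\operatorname{tr}V$. Also, $Q$ is a nonnegative combination of the $\psi_j$, with coefficient $s\sqrt{m!}$ on $\psi_m$. Therefore

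$$
\mathbb EQ^{2k}\ge m!\,s^2\,\mathbb E[\psi_mQ^{2k-2}\psi_m].
$$

This proves (4). For Rademacher variables, the terms with $c\ge1$ vanish because $\mathbb EX_i^3=0$, which proves Remark 3.1.

To obtain (5), put

$$
\beta=\sum_{c=1}^m\binom mc\beta_c\frac{\|\mathrm{He}_{m-c}(g)\|_{2k}}{\|\mathrm{He}_m(g)\|_{2k}}\le C_m\sum_{c=1}^mk^{-c/2}\beta_c .
$$

Minkowski's inequality gives

$$
\|Q\|_{2k}\le(s+\beta)\|\mathrm{He}_m(g)\|_{2k}. \tag{12}
$$

For $k\ge2$, take $s=\sigma+\beta$. Since $(\sigma+2\beta)^2\le(\sigma+\beta)(\sigma+4\beta)$, we get $s^{-2}(s+\beta)^{2k}\le(\sigma+4\beta)^{2k-2}$. For $k=1$, (5) is the identity $\mathbb E\operatorname{tr}U_n^2=m!\operatorname{tr}V$. ∎

#### 5.2.2. Proof of Corollary 3.1.

Since $\operatorname{tr}V\ge\sigma^2$, we may assume $t\ge m$. Take $k=\lfloor t/m\rfloor$, $s=\sigma$ and $\beta_c=(mk)^cb_c$. Then $\beta\le C_m\sum_ct^{c/2}b_c$. By (4), (9), (12) and Markov's inequality,

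$$
\Pr\big(\|U_n\|\ge(2t)^{m/2}(\sigma+\beta)\big)\le\sqrt2\,\frac{\operatorname{tr}V}{\sigma^2}\,e^{-mk}.
$$

Finally, $mk>t-m$. ∎

#### 5.2.3. Proof of Theorem 3.1.

We first compare empirical flattening norms with $\sigma$, keeping the coefficient of $\sigma$ equal to one. For $c+j\le m$, put

$$
Y_{c,j}=\max_{\mathbf i\in I_n^c}|h(\xi_{\mathbf i},\cdot)|_{\hat\mu,\dots,\hat\mu,\mu,\dots,\mu},\qquad y_{c,j}=\|Y_{c,j}\|_p ,
$$

where $\hat\mu$ occurs $j$ times. Thus

$$
Y_{0,0}=\sigma,\qquad Y_{0,m}=|h|_{\hat\mu},\qquad Y_{1,m-1}=M,\qquad Y_{c,0}=M_c .
$$

Let $\tau_j$ be the Hilbert–Schmidt norm of $h$ when its first $j$ arguments carry $\hat\mu$ and the others carry $\mu$.

For $1\le j\le m$,

$$
y_{1,j-1}\le C_m\|M\|_p,\qquad\|\tau_j\|_p\le C_m\|\tau\|_p. \tag{13}
$$

To see this, replace the occurrences of $\mu$ by the empirical measures of distinct independent copies of the sample. By Lemma 5.1(b) and Jensen's inequality, this does not decrease the first $L^p$ norm. It does not decrease the second either, since $\tau_j^2$ is linear in each measure. All the measures are now dominated by $\hat\mu_m$, and Lemma 5.3 applies. In particular, every $y_{c,j}$ is finite, since $Y_{c,j}\le\tau_{c+j}$.

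The next estimate combines Rudelson's argument for sums of positive operators [16] with decoupling by a random subset.

**Lemma 5.4.** *If $j\ge1$, $c+j\le m$, and $k\ge q$ is an integer, then*

$$
y_{c,j}^2\le y_{c,j-1}^2+C_m\sqrt k\;y_{c+1,j-1}\;y_{c,j}^{1-1/k}\,\|\tau_{c+j}\|_p^{1/k}. \tag{14}
$$

*Proof.* Put $s=c+j$ and fix $R\subseteq\{c+1,\dots,m\}$. By passing to adjoints, we may assume $s\in R$. Let

$$
A=\bigoplus_{\mathbf i\in I_n^c}h(\xi_{\mathbf i},\cdot)_R ,
$$

with the measures used in $Y_{c,j}$. Let $A'$ be the same operator with $\mu$ in position $s$. We identify $L^2(\hat\mu)$ with $\mathbb C^n$, so that $A$ and $A'$ have the same nonrandom domain.

Let $A_i$ be the part of $A$ whose $s$-th argument is $\xi_i$, and put $T_i=A_i^*A_i$. Since $h$ vanishes on repeated labels, $X_i$ enters $T_i$ only through that argument. Write $\mathbb E_i$ for integration in $X_i$. Then

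$$
A^*A=\sum_iT_i,\qquad A'^*A'=\sum_i\mathbb E_iT_i,\qquad\|A_i\|\le Y_{c+1,j-1}.
$$

It follows that

$$
\|A\|^2\le Y_{c,j-1}^2+\|\Delta\|,\qquad\Delta=\sum_i(T_i-\mathbb E_iT_i). \tag{15}
$$

We now decouple $\Delta$. Split $A_i=\sum_{\mathbf a}A_{i,\mathbf a}$ according to the labels $\mathbf a$ of the first $s-1$ arguments. These labels differ from $i$. For $J\subseteq[n]$, define

$$
A_i^J=\sum_{\mathbf a\subseteq J}A_{i,\mathbf a},\qquad T_i^J=(A_i^J)^*A_i^J,\qquad\Delta^J=\sum_{i\notin J}(T_i^J-\mathbb E_iT_i^J).
$$

Expand $T_i=\sum_{\mathbf a,\mathbf b}A_{i,\mathbf a}^*A_{i,\mathbf b}$. Grouping the terms by the number $t$ of distinct labels in $(\mathbf a,\mathbf b)$ gives $\Delta=\sum_{t=0}^{2m-2}\Delta_t$. If $J$ contains each label independently with probability $\theta$, then

$$
\mathbb E_J\Delta^J=(1-\theta)\sum_{t=0}^{2m-2}\theta^t\Delta_t .
$$

Lagrange interpolation at $2m-1$ fixed points of $(0,1)$ expresses $\Delta$ as a linear combination of such averages. The coefficients depend only on $m$. Hence

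$$
\|\Delta\|_q\le C_m\max_J\|\Delta^J\|_q .
$$

Fix $J$. Given $(X_i)_{i\in J}$, the operators $T_i^J$, $i\notin J$, are independent. By symmetrization,

$$
\|\Delta^J\|_q\le2\Big\|\sum_{i\notin J}\varepsilon_iT_i^J\Big\|_q .
$$

The operator $A_i^J$ is obtained from $A_i$ by multiplying on both sides by orthogonal projections. Thus $\|T_i^J\|\le Y_{c+1,j-1}^2$. Also $\sum_{i\notin J}T_i^J=B^*B$, where $B$ is obtained from $A$ in the same way. Thus $\|B\|\le Y_{c,j}$ and $\operatorname{tr}B^*B\le\tau_{c+j}^2$. Lemma 5.2 and the inequality $(T_i^J)^2\preceq\|T_i^J\|\,T_i^J$ give

$$
\mathbb E_\varepsilon\Big\|\sum_{i\notin J}\varepsilon_iT_i^J\Big\|^{2k}\le(2k)^k\,Y_{c+1,j-1}^{2k}\operatorname{tr}(B^*B)^k\le(2k)^k\,Y_{c+1,j-1}^{2k}\,Y_{c,j}^{2k-2}\,\tau_{c+j}^2 .
$$

By Jensen's and Hölder's inequalities, $\|\Delta\|_q$ is at most the last term in (14). Take the maximum in (15) over the at most $2^m$ sets $R$, and then take $L^q$ norms. ∎

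We will use twice the elementary implication

$$
x^2\le a^2+bx\ \Longrightarrow\ x\le a+b\qquad(a,b,x\ge0). \tag{16}
$$

Put $z_j=\max(\sigma,y_{0,j})$. Lemma 5.1(a) and (13) give

$$
\|\tau_j\|_p\le\min\big(\sqrt d\,y_{0,j},\,C_m\|\tau\|_p\big)\le C_m\sqrt D\,z_j .
$$

Apply (14) with $c=0$ and $k=\lceil r\rceil$, so that $D^{1/2k}\le\sqrt e$. Together with (13), this yields

$$
z_j^2\le z_{j-1}^2+C_m\sqrt r\,\|M\|_p\,z_j .
$$

By (16) and induction, $z_j\le\sigma+C_m\sqrt r\|M\|_p$. In particular, for $1\le j\le m$,

$$
\big\||h|_{\hat\mu}\big\|_p\le\sigma+C_m\sqrt r\,\|M\|_p,\qquad\|\tau_j\|_p\le C_m\sqrt D\,\big(\sigma+\sqrt r\,\|M\|_p\big). \tag{17}
$$

We now prove (6). Let $k$ attain the minimum in (3), and put $L=\lceil2m/\eta\rceil$. Then $(1-1/L)^{-m}\le1+\eta$.

*Step 1: resampling.* The use of a large auxiliary sample to save constants goes back at least to Devroye [7]. Take $L$ copies of the sample. Let $\ell_1,\dots,\ell_n$ be uniform on $[L]$, independent of each other and of these copies. Put

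$$
\zeta_i=\xi_i^{(\ell_i)},\qquad\nu_i=\frac1L\sum_l\delta_{\xi_i^{(l)}},\qquad\widetilde U=\sum_{\mathbf i\in I_n^m}\int h\;d\bigotimes_{j=1}^m(\delta_{\zeta_{i_j}}-\nu_{i_j}).
$$

The sequence $(\zeta_i)$ has the law of $(\xi_i)$. Given $(\ell,\zeta)$, the measures $\delta_{\zeta_i}-\nu_i$ are independent. Their means are $(1-1/L)(\delta_{\zeta_i}-\mathbb E\delta_{\xi_i})$. By degeneracy,

$$
\mathbb E[\widetilde U\mid\ell,\zeta]=(1-1/L)^m\sum_{\mathbf i}h(\zeta_{\mathbf i}).
$$

Jensen's inequality now gives

$$
\|U_n\|_p\le(1+\eta)\|\widetilde U\|_p. \tag{18}
$$

*Step 2: conditional comparison.* Condition on the $L$ samples. Regard $\nu=\sum_i\nu_i=\hat\mu_L/L$ as a measure on $[n]\times[L]$, with mass $1/L$ at each point. Then $\widetilde U$ is a degenerate U-statistic of $\ell_1,\dots,\ell_n$, with $\nu$ in the role of $\mu$.

Its kernel is $\tilde h=\pi^{\otimes m}h$. Here $\pi$ is the orthogonal projection of $L^2(\nu)$ that subtracts the mean on each set $\{i\}\times[L]$. Put

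$$
N=\max_{i,l}|h(\xi_i^{(l)},\cdot)|_\nu,\qquad\tau_\nu=\|h\|_{\mathrm{HS}(\nu)} .
$$

By Lemma 5.1(c) and the triangle inequality,

$$
|\tilde h|_\nu\le|h|_\nu,\qquad\|\tilde h\|_{\mathrm{HS}(\nu)}\le\tau_\nu,\qquad\max_x|\tilde h(x,\cdot)|_\nu\le2N .
$$

Let $v_1,\dots,v_u$ have distinct labels, where $u\le mk$. The function $\varphi=L\,\mathbf 1_{\{v_1,\dots,v_u\}}$ has norm $\sqrt{Lu}$ in $L^2(\nu)$. Since $\tilde h$ vanishes on repeated labels,

$$
\tilde h_v^{(c)}=\sum_{j=1}^u\int\tilde h(v_j,x,\cdot)\,\varphi^{\otimes(c-1)}(x)\,\nu^{\otimes(c-1)}(dx).
$$

By Lemma 5.1(c), the hypothesis of Lemma 3.1 holds with $\beta_c=2mk\,(Lmk)^{(c-1)/2}N$. Since $p\le2k$, inequality (5) gives

$$
\big(\mathbb E_\ell\|\widetilde U\|^p\big)^{1/p}\le\|\mathrm{He}_m(g)\|_{2k}\;\tau_\nu^{1/k}\,W^{1-1/k},\qquad W=|h|_\nu+C_mL^{(m-1)/2}\sqrt k\,N. \tag{19}
$$

This also holds, trivially, if $\tilde h=0$.

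*Step 3: averaging.* Consider $L^{-m/2}h$ as a kernel for the $nL$ independent variables, with labels $(i,l)$. Its variance parameter is again $\sigma$, and its empirical flattening norm is $|h|_\nu$. By Lemma 5.3, its effective dimension is at most $D$, and its parameter $M$ has $L^p$ norm at most $L^{m/2}\|M\|_p$. Thus (17) gives

$$
\big\||h|_\nu\big\|_p\le\sigma+C_mL^{m/2}\sqrt r\,\|M\|_p .
$$

Lemma 5.3 also gives $\|N\|_p\le L^{(m+1)/2}\|M\|_p$. Since $k\le C_mr$,

$$
\|W\|_p\le\overline W:=\sigma+C_mL^m\sqrt r\,\|M\|_p .
$$

By Lemmas 5.1(a) and 5.3,

$$
\|\tau_\nu\|_p\le\min\big(\sqrt d\,\|W\|_p,\ \|\tau\|_p\big)\le\sqrt D\,\overline W .
$$

Hölder's inequality applied to (19) now yields

$$
\|\widetilde U\|_p\le D^{1/2k}\|\mathrm{He}_m(g)\|_{2k}\,\overline W=\gamma\,\overline W .
$$

Together with (18), $\gamma\le C_mr^{m/2}$ and $L\le3m/\eta$, this proves (6). ∎

#### 5.2.4. Proof of Lemma 3.2.

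Consider the symmetric multilinear map

$$
B(a^1,\dots,a^m)=\sum_{\mathbf i}a^1_{i_1}\cdots a^m_{i_m}\,h(\xi_{\mathbf i}),\qquad a^j\in\mathbb R^n,
$$

and put $B_0(a)=B(a,\dots,a)$. For $a\in\{0,1\}^n$, degeneracy gives $B_0(a)=\mathbb E[U_n\mid X_i:a_i=1]$. Hence $\|B_0(a)\|_p\le\|U_n\|_p$. Since $B_0$ is affine in each coordinate, the bound extends to $[0,1]^n$.

By homogeneity and the polarization formula

$$
B(a^1,\dots,a^m)=\frac1{m!}\sum_{J\subseteq[m]}(-1)^{m-|J|}B_0\Big(\sum_{j\in J}a^j\Big),
$$

we have $\|B(a^1,\dots,a^m)\|_p\le C_m\|U_n\|_p$ for all $a^j\in[0,1]^n$. Splitting into positive and negative parts extends this bound to sign vectors.

For fixed rectangular matrices $B_i$, Jensen's inequality gives

$$
\mathbb E\Big\|\sum_i\varepsilon_iB_i\Big\|^2\ge\max\Big(\Big\|\sum_iB_i^*B_i\Big\|,\ \Big\|\sum_iB_iB_i^*\Big\|\Big).
$$

The two terms on the right are the squared norms of the block column and the block row formed by the $B_i$. Applying this successively to $m$ independent sign vectors gives $\mathbb E_\varepsilon\|B(\varepsilon^1,\dots,\varepsilon^m)\|^2\ge|h|_{\hat\mu}^2$. Therefore

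$$
\big\||h|_{\hat\mu}\big\|_p\le C_m\|U_n\|_p .
$$

By Lemma 5.1(c), $M\le|h|_{\hat\mu}$. Replacing each occurrence of $\mu$ by an independent empirical measure, as in (13), shows that $\sigma$ and $\|M_c\|_p$ are at most $\||h|_{\hat\mu_m}\|_p$. Lemma 5.3 completes the proof. ∎

#### 5.2.5. Proof of Lemma 3.3.

Let $k\ge r$ be an integer. Put

$$
Z=\sigma+\sqrt r\,\|M\|_p,\qquad w_{c,j}=\max(y_{c,j},\,e^{-k}Z).
$$

By (17), $\|\tau_{c+j}\|_p\le C_m\sqrt D\,e^kw_{c,j}$. Hence $\|\tau_{c+j}\|_p^{1/k}\le C_mw_{c,j}^{1/k}$. Now (14) and (16) give

$$
w_{c,j}\le w_{c,j-1}+C_m\sqrt k\,w_{c+1,j-1}.
$$

Iterate this from $(c,j)=(1,m-1)$ until $j=0$, and multiply by $\sqrt r\le\sqrt k$. We obtain

$$
\sqrt r\,\|M\|_p\le C_m\sum_{c=1}^mk^{c/2}\|M_c\|_p+C_mk^{m/2}e^{-k}Z .
$$

Choose an integer $k_0=k_0(m,\eta)$ such that $C_mk^{m/2}e^{-k}\le\eta/2$ for all $k\ge k_0$. Take $k=\lceil r\rceil+k_0$, so that $k\le C_{m,\eta}r$. The term $(\eta/2)\sqrt r\|M\|_p$ can then be absorbed into the left-hand side. ∎

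### 5.3. Examples proving Lemma 3.4.

Fix $0\le c\le m$ and $\lambda>0$. For $n>\lambda$, take $2n$ random vectors $X_i\in\mathbb R^d$ whose coordinates are all independent. For $i\le n$, the coordinates are centered Bernoulli variables with parameter $\lambda/n$. For $i>n$, they are uniform on $\{\pm n^{-1/2}\}$.

If exactly $c$ entries of $\mathbf i$ are at most $n$, put

$$
H_{\mathbf i}(x_1,\dots,x_m)=\binom mc^{-1}\operatorname{diag}\big(x_{1,j}\cdots x_{m,j}\big)_{j\le d}.
$$

Otherwise put $H_{\mathbf i}=0$. By Lemma 5.1(a) with $d=1$, the flattening norm of a diagonal function is the largest $L^2$ norm of its entries. Hence $\mathbb E\tau^2=d\sigma^2$, so $D=d$. For the same reason,

$$
\sigma\le\lambda^{c/2},\qquad\limsup_{n\to\infty}\|M_{c'}\|_\infty\le\lambda^{(c-c')/2}\,\mathbf 1_{\{c'\le c\}}. \tag{20}
$$

Moreover, $M\le n^{-1/2}$ if $c=0$, and $M\le1$ if $c=1$.

The diagonal entries of $U_{2n}$ are independent. Each is a product of two sums over distinct indices, of orders $c$ and $m-c$, one from each half of the sample. As $n\to\infty$, each entry converges in law to

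$$
K_c(\mathsf N)\,\mathrm{He}_{m-c}(g),\qquad K_c(x)=\sum_{s=0}^c\binom cs\,x(x-1)\cdots(x-s+1)\,(-\lambda)^{c-s}. \tag{21}
$$

Here $\mathsf N$ is Poisson with mean $\lambda$ and independent of $g$. For the first factor, expand the product and use the Poisson limit theorem. For the second, the sums $E_s$ of order $s$ satisfy

$$
E_{s+1}=E_1E_s-s\Big(1-\frac{s-1}n\Big)E_{s-1},
$$

so the central limit theorem and the Hermite recurrence apply. By Fatou's lemma, $\liminf_n\|U_{2n}\|_p$ is at least the $L^p$ norm of the largest absolute value among $d$ independent copies of (21).

**Proof of (i).** The choice $c=0$ gives $a_0\ge\gamma^*$. Clearly $\gamma^*\le\gamma$, with equality if $d=1$ and $q$ is an integer.

Put $t^2=2\max(\log d,mq)$, so that $t\to\infty$ as $r\to\infty$. Taking $k=\lceil t^2/2m\rceil$ in (3) and using (9) gives

$$
\gamma\le(1+o(1))\,d^{m/t^2}e^{-m/2}\,t^m. \tag{22}
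$$

If $mq\le\log d$, the right-hand side is $(1+o(1))t^m$. In this case $\max_jg_j/t\to1$ in probability, so $\gamma^*\ge(1-o(1))t^m$.

If $mq>\log d$, then $q=t^2/2m$ and $d\Pr(g\ge t)\le1$. Thus $\Pr(\max_jg_j\ge t)\ge d\,e^{-mq}/(Ct)$ for large $t$. It follows that

$$
\gamma^*\ge(1-o(1))\,d^{1/2q}e^{-m/2}\,t^m .
$$

In both cases the lower bound matches (22).

**Proof of (ii).** Let $c\ge1$ and $\lambda=\theta^{4m}r$, where $\theta>0$ is small. Put $u=\lceil\theta r\rceil$. If $\theta\le\theta_0(m)$ and $r\ge r_0(m,\theta)$, then

$$
\Pr(\mathsf N=u)\ge e^{-\lambda}(\lambda/u)^u\ge e^{-r/2},\qquad\Pr(g\ge\sqrt r/2)\ge e^{-r/2}.
$$

Also, $K_c(u)/r^c\to(\theta-\theta^{4m})^c$ as $r\to\infty$. On the intersection of the two events, (21) is therefore at least $C_m^{-1}\theta^mr^{(m+c)/2}$ for large $r$.

Since $r\le q+\log d$, this intersection occurs for at least one of the $d$ copies with probability at least

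$$
\tfrac12\min(1,de^{-r})\ge\tfrac12e^{-q}.
$$

Consequently,

$$
\liminf_{n\to\infty}\|U_{2n}\|_p\ge C_m^{-1}\theta^m\,r^{(m+c)/2}.
$$

By (20), the terms with coefficients $a_{c'}$, $0\le c'<c$, contribute at most $mA\,\theta^{2m}r^{(m+c)/2}$ in the limit. The terms with $c'>c$ tend to zero, and the remaining term contributes at most $a_c$. Choosing $\theta$ small in terms of $m$ and $A$ gives $a_c\ge\kappa r^{(m+c)/2}$. The same argument with $c=1$ and $M\le1$ gives $b\ge\kappa r^{(m+1)/2}$. ∎
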